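# Unbounded Adjusted Profile Likelihood in t-process Regression with Independent Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust t-process regression with independent errors is fitted by maximizing an adjusted profile h-likelihood, the Laplace approximation to an intractable marginal likelihood. This paper asks whether the maximum exists. For a single curve it does not, whatever the nonzero data, sample size, positive definite kernel matrix and degrees of freedom. The criterion tends to infinity at an interior parameter value, although the exact likelihood is bounded and the global mode of the random effects is unique there. For batch data the same happens under explicit conditions, and the resulting prediction can be inconsistent. We then replace the Hessian term by a constant. The modified criterion is within a logarithm of the sample size of the exact log-likelihood, uniformly over data and scale parameters, and this order is sharp.

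## 1. Introduction

Consider a response $y$ observed at values of a covariate $x\in\mathcal X\subset R^p$, and the process regression model
$$y(x)=f(x)+\epsilon(x),\tag{1}$$
with a random function $f$ and an error process $\epsilon$. Gaussian assumptions give a closed-form likelihood but no protection against outliers. Shah et al. (2014) and Wang et al. (2017b) obtained heavier tails by giving $f$ and $\epsilon$ one common random scale, which is called the joint error model. Wang et al. (2017a) gave them independent scales. They integrated out these scales by the Laplace method and defined the parameter estimator as the maximizer of the resulting adjusted profile h-likelihood (Lee and Nelder, 1996). Their proof of information consistency takes this estimator to be consistent.

The usual justification of the Laplace method is local and asymptotic; see Tierney and Kadane (1986), Ogden (2017) and Stringer and Bilodeau (2022). Heavy tails are known to cause difficulties. Liu and Hodges (2003) found that inverse gamma priors on two variances can give a bimodal posterior. Vanhatalo et al. (2009) and Jylänki et al. (2011) discussed the lack of log-concavity under Student-t errors, and Hartmann and Vanhatalo (2019) used an expected Hessian to improve conditioning. To our knowledge, it has not been asked whether the approximate likelihood has a maximum at all.

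In this paper, we show that for a single curve it has none, for any nonzero data. Two scale parameters are free, and they can always be tuned so that the Hessian at the *global* mode is singular. The construction is borrowed from the description of a critical point in the van der Waals theory. Unlike the unboundedness of normal mixture likelihoods (Kiefer and Wolfowitz, 1956), the singularity is interior and is caused only by the approximation.

We also give a remedy. With the Hessian term replaced by a constant, the criterion becomes a mean-field variational bound of the kind used by Tipping and Lawrence (2005) and Palmer et al. (2006). The new result is that its error is $O(\log(nJ))$ for $J$ curves of length $n$, with no assumption on the data. General mean-field error bounds need control of the gradient complexity (Chatterjee and Dembo, 2016; Eldan, 2018; Austin, 2019) or strong log-concavity (Lacker et al., 2024). Here the gradient is unbounded and the posterior can be multimodal. We adapt the covering idea of the first three papers and the spectral truncation of Basak and Mukherjee (2017).

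Section 2 introduces the models and treats a single curve. Section 3 treats batch data and the modified criterion. Section 4 gives examples and Section 5 concludes. Proofs are collected in the Appendix.

## 2. Independent error models and their likelihoods

Let $K$ be the positive definite kernel matrix at $n$ covariate values. The kernel family of Wang et al. (2017a) is closed under positive multiples, so we write the covariance as $\theta K$ with $\theta>0$ free. The curves $y_1,\dots,y_J\in R^n$ satisfy
$$y_j=f+\epsilon_j,\qquad f|r_0\sim N(0,r_0\theta K),\qquad \epsilon_j|r_j\sim N(0,r_j\phi I),\tag{2}$$
where the pairs $(f,r_0)$ and $(\epsilon_j,r_j)$ are independent. For $j$ in an index set $\mathcal J$, the random effect $r_j$ has the inverse gamma distribution $IG(\nu_j,\nu_j-1)$, with $\nu_j>1$ and $\nu_1=\dots=\nu_J$. The other $r_j$ equal 1. There are three models:

- GP-TP model: $\mathcal J=\{1,\dots,J\}$;
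- TP-TP model: $\mathcal J=\{0,1,\dots,J\}$;
- TP-GP model: $\mathcal J=\{0\}$.

Define the precisions $w_0=1/(\theta r_0)$ and $w_j=1/(\phi r_j)$ for $j\ge1$. Put $W=\sum_{j\ge1}w_j$, $u=W/w_0$ and $\bar y=\sum_{j\ge1}w_jy_j/W$. Given the data and $r$, the law of $f$ is $P_w=N(\hat f,\Sigma)$, where
$$\Sigma=(WI+w_0K^{-1})^{-1},\qquad S=W\Sigma=uK(I+uK)^{-1},\qquad \hat f=S\bar y.\tag{3}$$

Let $h_1(r)=\log p(y|r)+\log p(r)$. The exact log-likelihood and the adjusted profile likelihood are
$$\ell=\log\int e^{h_1(r)}dr,\qquad m=h_1(\hat r)-\tfrac12\log\det\{B/(2\pi)\},\tag{4}$$
where $\hat r$ maximizes $h_1$ and $B$ is the negative Hessian at $\hat r$. One may instead treat $\log r_j$ as the random effects, replacing $h_1$ by $\tilde h=h_1+\sum_{j\in\mathcal J}\log r_j$. Theorems 1 and 2 and Corollary 1 hold on both scales.

**Proposition 1.** *If $0,y_1,\dots,y_J$ are distinct, then for fixed $K$ the density $p(y|r)$ is bounded over $r,\theta,\phi$. Hence $\ell$ is bounded above.*

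### 2.1. Poles for a single curve

We call $(\theta^*,\phi^*)\in(0,\infty)^2$ a *pole* if it is the end point of a continuous path in $(0,\infty)^2$ with two properties:

- on the whole path the global maximizer $\hat r$ is unique and varies continuously;
- $B$ is singular at the end point and nowhere else on the path.

Along such a path $m$ is finite and tends to $+\infty$.

**Theorem 1.** *Let $J=1$ and $y_1\ne0$. For every $n$, $K$, $\nu_0$ and $\nu_1$, each of the GP-TP, TP-TP and TP-GP models has a pole.*

Thus $m$ has no finite maximum. If the value $+\infty$ is admitted, it is reached for every kernel shape and all degrees of freedom, so maximization cannot choose among them.

**Remark 1.** In the joint error model the integrand is an inverse gamma kernel in one variable, and $m-\ell$ depends only on $n$, $J$ and $\nu$. The poles therefore come from making the errors independent.

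**Remark 2.** On the log scale, a product adaptive Gauss–Hermite rule with an odd number of nodes per coordinate has positive weights and a node at the mode. Its value is at least a fixed multiple of the Laplace approximation, so it diverges at the same poles.

## 3. Independent error models for batch data

In Wang et al. (2017a) each group of curves has its own $\theta$ and $\phi$, and $m$ is a sum over groups. It is enough to study one group.

### 3.1. Poles for several curves

Let $R=\max_j|y_j|$, where $|\cdot|$ is the Euclidean norm. Let $\Delta$ be the minimum of $z^\top Kz/\operatorname{tr}K$ over the convex hull of the curves.

**Theorem 2.** *For any $J$, a pole exists in each of the following cases.*

*(i) The model is TP-GP and $\sum_jy_j\ne0$.*

*(ii) The model is TP-TP and*
$$nJ\Delta>32(2\nu_0+3)R^2.\tag{5}$$

*(iii) The model is GP-TP, and there are $g\in R^n$ and $0<u_1<u_2\le n/(8\operatorname{tr}K)$ such that*
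$$\sqrt{u_1}\,\{\rho(u_1)-2D\}>4\sqrt{Ju_2}\,\{\rho(u_2)+2D\},\tag{6}$$
*where $D=\max_j|y_j-g|$ and $\rho(u)=|(I+uK)^{-1}g|$.*

### 3.2. Inconsistency of the prediction

Fix $J$, $\nu_0$, $\nu_1$ and a bounded continuous kernel $k$. Let $x_1,x_2,\dots$ be i.i.d., with $K$ almost surely positive definite. Suppose that $y_{jl}=f_0(x_l)+\epsilon_{jl}$. For each $j$ the errors are i.i.d. with mean zero and variance $\sigma_j^2$, independently of the covariates. This includes t-process errors, conditionally on their scales. We also write $f_0$ for the vector of its values.

**Corollary 1.** *Assume $Ef_0(x_1)^2<\infty$ and $E\{f_0(x_1)k(x_1,x_2)f_0(x_2)\}>0$. Almost surely, the TP-TP model has a pole for all large $n$, and these poles can be chosen so that the predictions at them satisfy*
$$\liminf_{n\to\infty}|\hat f-f_0|^2/n>0.$$
*The same holds for the GP-TP model if, in addition, $f_0$ lies in the reproducing kernel Hilbert space of $k$ and $\max_j\sigma_j<\sigma^*$. Here $\sigma^*>0$ depends only on $f_0$, $k$, $J$ and the covariate distribution.*

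### 3.3. A modified estimation procedure

Let $\kappa(a)=\Gamma(a)e^aa^{-a}$, and define
$$\tilde m=\max_r\tilde h(r)+\sum_{j\in\mathcal J}\log\kappa(n/2+\nu_j).\tag{7}$$
Like $m$, this needs a maximization over the random effects, but it needs no Hessian.

**Theorem 3.** *Let $N=nJ+\sum_{j\in\mathcal J}\nu_j$. There is an absolute constant $C$ such that, in all three models, for all data and all $n,J,K,\theta,\phi,\nu_0,\nu_1$,*
$$0\le\ell-\tilde m\le C\log N.$$

So $\tilde m$ is bounded above whenever $\ell$ is. A maximizer of $\tilde m$ over any set of kernels and scales has exact log-likelihood within $C\log N$ of the supremum over that set. The integral has up to $J+1$ dimensions, yet the error is logarithmic in $J$, however many curves are outlying.

**Remark 3.** Step 1 of the proof shows that $\ell-\tilde m$ is the Kullback–Leibler divergence of a product law $q(f)q(r)$ from the posterior. Theorem 3 therefore also bounds the error of mean-field variational Bayes in these models.

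## 4. Worked examples

### 4.1. A pole in closed form

Take the TP-TP model with $J=1$, $K=I$, $\nu_0=\nu_1=\nu$ and $\theta=\phi$. Write $(w_0,w_1)=t(x,1-x)$ and $s=x(1-x)\le1/4$. Up to a term free of $s$,
$$\max_th_1=(n/2+\nu+1)\log s-(n/2+2\nu+2)\log\{s|y_1|^2/2+(\nu-1)\theta\}.$$
This increases until $s=\theta/(4\theta^*)$ and then decreases, where
$$\theta^*=\frac{(\nu+1)|y_1|^2}{4(\nu-1)(n+2\nu+2)}.$$
For $\theta\ge\theta^*$ the only maximizer is $x=1/2$, and the curvature there has a simple zero at $\theta^*$. Hence $m=-\frac12\log(\theta-\theta^*)+O(1)$ as $\theta\downarrow\theta^*$.

For $\nu=3$ we get $\theta^*=|y_1|^2/(2n+16)$, close to the unbiased estimator $|y_1|^2/(2n)$. A pole can thus lie at an ordinary parameter value.

### 4.2. Sharpness of Theorem 3

Take the TP-TP model with fixed $\nu_0,\nu_1$, with $n\ge2$ and $K=I$. Let the $y_j$ be equally spaced on a circle centred at the origin.

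As $\theta\to0$, the density $p(y|r)$ stays bounded and converges locally uniformly to the density with $f=0$. The integral and the maximum of $e^{\tilde h}$ then converge, and both limits factorize over $j$. This gives
$$\ell-\tilde m\to\log\{\kappa(\nu_0)/\kappa(n/2+\nu_0)\}=\tfrac12\log n+O(1).$$

As $\phi\to0$, the posterior of $f$ converges weakly to the uniform law on $\{y_1,\dots,y_J\}$, by symmetry and because $|y_j-f|^{-n-2\nu_1}$ is not locally integrable. The law $q(f)$ of Remark 3 is an isotropic normal, with bounded divergence from this posterior. Its limit points are therefore point masses at the curves. Lower semicontinuity of the divergence gives $\liminf(\ell-\tilde m)\ge\log J$.

The worst-case error is thus at least $\frac13\log(nJ)-O(1)$.

## 5. Concluding remarks

The adjusted profile h-likelihood estimator cannot be defined by global maximization in independent error models. This does not rule out a useful local maximizer: the poles constructed in Corollary 1 leave every compact set as $n$ grows. Criterion (7) can be used globally, with a uniform error of the exact order found here.

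The conditions of Theorem 2 are only sufficient. In particular, we have not determined whether the GP-TP model has a pole when several curves are observed with large noise.

## Appendix

Put $\alpha_j=\nu_j+1$ on the original scale and $\alpha_j=\nu_j$ on the log scale. Let $a_j=n/2+\alpha_j$ and $a=a_1$. For indices in $\mathcal J$, put $c_0=(\nu_0-1)\theta$ and $c_j=(\nu_1-1)\phi$, $j\ge1$. For other indices put $c_j=0$. Define
$$L_0(f)=c_0+\tfrac12f^\top K^{-1}f,\qquad L_j(f)=c_j+\tfrac12|y_j-f|^2.$$
Apart from a continuous function of $(\theta,\phi)$, the h-likelihood is
$$h(w)=\sum_{j\in\mathcal J}a_j\log w_j+\Phi(w),\tag{A.1}$$
where
$$\Phi(w)=\log\int\exp\Big\{-\sum_{j=0}^Jw_jL_j(f)\Big\}df=\tfrac12\log\det(2\pi\Sigma)-\min_f\sum_{j=0}^Jw_jL_j(f).$$
The minimum is attained at $\hat f$. Singularity of the Hessian at a stationary point does not depend on the coordinates.

We use an eigenbasis of $K$, with eigenvalues $\lambda_l$, so that $S$ has eigenvalues $s_l=u\lambda_l/(1+u\lambda_l)$. Set $y_0=0$ and
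$$q_j=L_j(\hat f)-c_j,\qquad b_0=\alpha_0+\tfrac12\operatorname{tr}S,\qquad b_j=a-\frac{w_j}{2W}\operatorname{tr}S\quad(j\ge1).$$
By (3), $|\hat f|\le R$. Hence $q_0$ is bounded, and
$$q_j\le2R^2\quad(j\ge1),\qquad 2w_0q_0=W\hat f^\top(\bar y-\hat f)=W\bar y^\top S(I-S)\bar y.\tag{A.2}$$

**Lemma 1.** *For indices in $\mathcal J$ and real $\xi_j$,*
$$w_j\frac{\partial h}{\partial w_j}=b_j-w_j(c_j+q_j),\tag{A.3}$$
$$-\sum_{i,j}\xi_i\xi_jw_iw_j\frac{\partial^2h}{\partial w_i\partial w_j}\ge\sum_j\xi_j^2(b_j-2w_jq_j).\tag{A.4}$$

**Proof.** Differentiating (A.1) gives (A.3). With $\xi_j=0$ outside $\mathcal J$, the left side of (A.4) equals
$$\sum a_j\xi_j^2-\operatorname{Var}_{P_w}\Big\{\sum\xi_jw_jL_j(f)\Big\}.$$
Put $\pi_{l0}=1-s_l$ and $\pi_{lj}=s_lw_j/W$ for $j\ge1$, so that $\sum_j\pi_{lj}=1$. The coordinates of $f$ are independent, and the $l$th contributes
$$\tfrac12\Big(\sum_j\pi_{lj}\xi_j\Big)^2+\frac W{s_l}\Big\{\sum_j\pi_{lj}\xi_j(y_{jl}-\hat f_l)\Big\}^2$$
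to the variance. By Jensen's inequality the variance is at most $\sum_j\xi_j^2(\frac12\sum_l\pi_{lj}+2w_jq_j)$. Finally, $b_j=a_j-\frac12\sum_l\pi_{lj}$. ♯

Since $\alpha_j\le b_j\le a_j$ and $q_j$ is bounded, (A.3) shows that $h\to-\infty$ as any $|\log w_j|\to\infty$. So a maximizer exists, and every maximizer has $w_j\le a_j/c_j$.

**Lemma 2.** *Let $F(x,\mu)$ be real analytic on $\mathcal I\times[\mu_0,\mu_1]$, where $\mathcal I$ is an open interval. Suppose that*

*(a) $F(\cdot,\mu_0)$ is not concave;*

*(b) $F_{xx}(\cdot,\mu_1)<0$;*

*(c) $F_{xx}<0$ for all $\mu$ when $x$ is outside a fixed compact set $\mathcal I_0\subset\mathcal I$.*

*Then there are $x^*\in\mathcal I_0$ and $\mu^*\in[\mu_0,\mu_1)$ such that, for $\mu\in[\mu^*,\mu_1]$, the function $F(\cdot,\mu)$ is strictly concave, and $F_{xx}(x^*,\mu)=0$ exactly when $\mu=\mu^*$.*

**Proof.** The set of $\mu$ with $\max_{\mathcal I_0}F_{xx}(\cdot,\mu)\ge0$ is closed, contains $\mu_0$ and omits $\mu_1$. Let $\mu^*$ be its largest element. Then $F_{xx}<0$ for $\mu>\mu^*$. By continuity $F_{xx}(\cdot,\mu^*)\le0$, with equality at some $x^*\in\mathcal I_0$. Its zeros are isolated by analyticity, which gives strict concavity. ♯

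We use Lemma 2 as follows. Suppose that $h$ reduces to $F(x,\mu)-cx$ after any other coordinates are maximized out at a unique nondegenerate point. Choose $c=F_x(x^*,\mu)$. Then $x^*$ is the only maximizer, and the Hessian determinant is a nonzero multiple of $F_{xx}(x^*,\mu)$. If $c>0$ throughout, letting $\mu\downarrow\mu^*$ gives a pole.

**Proof of Proposition 1.** Here positive constants depend on $K$ and the data. Let $w_i$ be the largest of $w_0,\dots,w_J$. Since $\det\Sigma\le Cw_i^{-n}$,
$$p(y|r)\le C\prod_{j\ne i}w_j^{n/2}\exp\Big(-\sum_{j=0}^Jw_jq_j\Big).$$
For $j\ne i$ we have $w_jq_j+w_iq_i\ge cw_j|y_i-y_j|^2$. Thus $p(y|r)\le C\prod_{j\ne i}w_j^{n/2}e^{-c'w_j}$, which is bounded. The exact likelihood is an average of $p(y|r)$. ♯

**Proof of Theorem 1.** *GP-TP and TP-GP.* In the first model put $\mu=\theta$, $x=\theta w_1$, $d_l=x/(1+\lambda_lx)$, $\alpha=\alpha_1$ and $c=c_1/\theta$. In the second put $\mu=\phi$, $x=\phi w_0$, $d_l=x/(x+\lambda_l)$, $\alpha=\alpha_0$ and $c=c_0/\phi$. In both, $(\mu,c)$ ranges over $(0,\infty)^2$, and $y_{1l}$ has conditional variance $\mu/d_l$. Up to a term free of $x$, we have $h=F-cx$ with
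$$F=U-Q/\mu,\qquad U=\alpha\log x+\tfrac12\sum_l\log d_l,\qquad Q=\tfrac12\sum_ly_{1l}^2d_l.$$
Here $U''\le-\alpha/x^2$, $Q''<0$, and $x^2Q''\to0$ at both $0$ and $\infty$. Lemma 2 applies with $\mu_0$ small and $\mu_1$ large. Since $F\to\infty$ as $x\to\infty$, concavity forces $F_x>0$. This gives a pole.

*TP-TP.* Put $(w_0,w_1)=t(x,1-x)$ with $0<x<1$. Then $y_{1l}$ has conditional variance $1/(td_l)$, where
$$d_l=\frac{x(1-x)}{x+\lambda_l(1-x)},\qquad d_l''=-\frac{2\lambda_l}{\{x+\lambda_l(1-x)\}^3}.$$
Define
$$A=n/2+\alpha_0+\alpha_1,\qquad Q=\tfrac12\sum_ly_{1l}^2d_l,\qquad U=\Big\{x^{\alpha_0}(1-x)^{\alpha_1}\prod_ld_l^{1/2}\Big\}^{1/A}.$$
Up to a constant,
$$h=A\log(tU)-t\{Q+c_0x+c_1(1-x)\}.$$
The maximum in $t$ is unique and nondegenerate. It remains to minimize $\{Q+c_0x+c_1(1-x)\}/U$.

The function $U$ is a weighted geometric mean of concave functions $\psi$. So $U''/U$ equals the weighted mean of $\psi''/\psi$ minus the weighted variance of $\psi'/\psi$. Keeping only the pair $x$ and $1-x$ in that variance gives
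$$U''/U\le-\alpha_0\alpha_1/\{Ax(1-x)\}^2.$$
Each $\psi$, and hence $U$, is at least a positive multiple of $x(1-x)$. Therefore $U''<0$, and $U''\to-\infty$ at both ends. As $Q''$ is negative and bounded, Lemma 2 applies to $F=\mu U-Q$.

For $\mu\in[\mu^*,\mu_1]$, let $c_0x+c_1(1-x)$ be the tangent to $F$ at $x^*$. Since $F$ is strictly concave and vanishes at $0$ and $1$, both $c_0$ and $c_1$ are positive. They determine $\theta$ and $\phi$. The function to be minimized is now
$$\mu+\frac{c_0x+c_1(1-x)-F(x,\mu)}{U(x)}.$$
Its only minimizer is $x^*$, where its second derivative is $-F_{xx}(x^*,\mu)/U(x^*)$. This vanishes exactly at $\mu^*$. ♯

**Proof of Theorem 2.** (i) The contrasts between curves have a law free of $r_0$ and are independent of the average curve. Apply Theorem 1 to the average, with $\phi/J$ in place of $\phi$.

(ii) Let $c^\circ=nJ\Delta/\{16(2\nu_0+3)\}$, which exceeds $2R^2$ by (5). Fix $c_1\ge c^\circ$ and $w_0$. At a stationary point in $(w_1,\dots,w_J)$, (A.2) and (A.3) give
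$$\frac{b_j}{2c_1}\le w_j\le\frac a{c_1},\qquad b_j-2w_jq_j=w_j(c_1-q_j)>0\quad(j\ge1).\tag{A.5}$$
By (A.4), every such point is a nondegenerate local maximum. Under gradient ascent in the logarithms, their basins of attraction are disjoint open sets covering $R^J$. There is therefore exactly one such point, and
$$F(w_0,c_1)=\max_{w_1,\dots,w_J}(h+c_0w_0)$$
is real analytic. With primes for derivatives in $w_0$, we have $w_0F'=b_0-w_0q_0$. By (A.4) and (A.5), $F''<0$ whenever $2w_0q_0<b_0$.

By (A.2), $2w_0q_0\le WR^2\|S(I-S)\|$. By (A.5), this is below $\alpha_0$ for all $w_0$ once $c_1$ is large. It also tends to zero as $w_0\to0$ or $\infty$, uniformly for bounded $c_1\ge c^\circ$. Thus (b) and (c) of Lemma 2 hold, and $F'>0$ for large $w_0$.

For (a), take $c_1=c^\circ$. By continuity, choose $w_0$ so that $u=1/\operatorname{tr}K$. Then $\operatorname{tr}S\le1$, so $b_j\ge n/2$ for $j\ge1$ and $W\ge nJ/(4c^\circ)$. Also $S(I-S)\succeq uK/4$. Hence
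$$w_0q_0\ge W\Delta/8\ge\nu_0+3/2\ge b_0.$$
So $F'\le0$ at this point while $F'>0$ for large $w_0$, and $F$ is not concave. Whenever $F$ is concave, $F'>0$ everywhere. Lemma 2 gives a pole with $c_1\ge c^\circ$.

(iii) Here $W=u/\theta$. Since $y_j-\hat f=(y_j-g)+(I-S)g-S(\bar y-g)$,
$$\big|\sqrt{2q_j}-\rho(u)\big|\le2D.\tag{A.6}$$
Put $\theta_0=u_1\{\rho(u_1)-2D\}^2/(2Ja)$. For $\theta\ge\theta_0$ and $u<4u_2$, condition (6) gives
$$W\{\rho(u_2)+2D\}^2<a/2,\qquad \tfrac12\operatorname{tr}S\le n/4<a/2.\tag{A.7}$$
In a direction $\delta\ne0$ with $\sum\delta_j=0$, the second derivative of $h$ is
$$-a\sum\frac{\delta_j^2}{w_j^2}+\Big|\Sigma^{1/2}\sum\delta_j(y_j-g)\Big|^2\le-(a-WD^2)\sum\frac{\delta_j^2}{w_j^2}<0.$$
So for fixed $W$ the maximizer is unique and nondegenerate. The function $F(u,\theta)=\max\{h+c_1W:W=u/\theta\}$ is thus analytic for $0<u<4u_2$ and $\theta\ge\theta_0$. By (A.3),
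$$uF_u=Ja-\tfrac12\operatorname{tr}S-\sum_{j\ge1}w_jq_j.$$

By (A.6), $F_u(u_1,\theta_0)<0$. Since $\rho$ is decreasing, (A.6) and (A.7) give $2Wq_j<a/2<b_j$ for $u_2\le u<4u_2$. On that range $F_{uu}<0$ and $uF_u>Ja/4$. In particular $F(\cdot,\theta_0)$ is not concave. By (A.2) and (A.4), we also have $F_{uu}<0$ whenever $4R^2u/\theta<\alpha_1$.

Lemma 2 therefore applies, with $u^*\le u_2$. By concavity,
$$c_1=\theta F_u(u^*,\theta)\ge\theta F_u(u_2,\theta)>\theta Ja/(4u_2).$$
Every global maximizer of $h$ then has $u=\theta W\le\theta Ja/c_1<4u_2$. So the restriction on $u$ loses nothing, and we have a pole. ♯

**Proof of Corollary 1.** All limits hold almost surely. Let $\mathcal H$ be the reproducing kernel Hilbert space and $k_x=k(x,\cdot)$. By the strong law in $\mathcal H$,
$$n^{-1}\sum_ly_{jl}k_{x_l}\to E\{f_0(x_1)k_{x_1}\}\ne0$$
for every $j$. So $\Delta$ is of exact order $n$, while $R^2=O(n)$, and (5) holds for large $n$. Uniformly in the weights, $\bar\epsilon=\bar y-f_0$ satisfies
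$$|\bar\epsilon|^2=O(n),\qquad f_0^\top\bar\epsilon=o(n),\qquad \bar\epsilon^\top K\bar\epsilon=o(n^2).$$

At the TP-TP pole the Hessian is singular, so (A.4) and (A.5) force $2w_0q_0\ge b_0\ge1$. Since $W\le Ja/c^\circ=O(1/n)$, (A.2) gives $\liminf\hat f^\top(\bar y-\hat f)/n>0$. If $|\hat f-f_0|^2=o(n)$ along a subsequence, then $\hat f^\top(\bar y-\hat f)=f_0^\top\bar\epsilon+o(n)=o(n)$ there, a contradiction.

For GP-TP take $g=f_0$ and $u=\tau/n$. The operators $\mathcal C_n=n^{-1}\sum_lk_{x_l}\otimes k_{x_l}$ converge in norm to their mean $\mathcal C$. Hence
$$u\rho(u)^2=\langle f_0,\tau\mathcal C_n(1+\tau\mathcal C_n)^{-2}f_0\rangle_{\mathcal H}\to V(\tau):=\langle f_0,\tau\mathcal C(1+\tau\mathcal C)^{-2}f_0\rangle_{\mathcal H}.$$
We have $V(1)>0$, and $V(\tau)\to0$ as $\tau\to\infty$ by dominated convergence. Choose $\tau_2>1$ with $16JV(\tau_2)<V(1)$. As $D^2/n\to\max_j\sigma_j^2$, Theorem 2(iii) applies with $u_1=1/n$ and $u_2=\tau_2/n$, for small $\max_j\sigma_j$ and large $n$.

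At this pole $u\le\tau_2/n$, so $\|S\|$ stays bounded away from 1, and $|S\bar\epsilon|^2\le u\bar\epsilon^\top K\bar\epsilon=o(n)$. Thus $\limsup|\hat f|/|f_0|<1$, while $|f_0|^2/n$ has a positive limit. ♯

**Proof of Theorem 3.** We use the log scale, with $v_j=\log w_j$. The term omitted from (A.1) cancels in $\ell-\tilde m$, so we take $e^\ell=\int e^hdv$. Probabilities refer to the posterior of $(f,w)$, and $C$ denotes absolute constants. Write $s\lesssim t$ for $s\le N^Ct$, and $s\approx t$ if also $t\lesssim s$.

*Step 1: tangent minorants.* For any $w'$, replace the convex function $\Phi$ in (A.1) by its tangent at $w'$. The result is
$$h_{w'}(w)=h(w)-\mathrm{KL}(P_{w'}\|P_w)\le h(w).$$
Since $e^{h_{w'}}$ is a product of gamma kernels,
$$\int e^{h_{w'}}dv=\prod_{j\in\mathcal J}\kappa(a_j)\cdot\max e^{h_{w'}}\le e^{\tilde m},$$
with equality when $w'$ maximizes $h$. This proves $\tilde m\le\ell$. For that $w'$, taking $q(f)=P_{w'}$ and $q(v)=e^{h_{w'}-\tilde m}$ gives Remark 3.

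For the upper bound, it suffices to find $w'$ with
$$\Pr\{\mathrm{KL}(P_{w'}\|P_w)\le C\log N\}\ge N^{-C}.\tag{A.8}$$
Integrating over this event then gives $N^{-C}e^\ell\le N^Ce^{\tilde m}$.

*Step 2: a typical event.* Write $L_j=L_j(f)$. Given $f$, the variables $\gamma_j=w_jL_j$, $j\in\mathcal J$, are independent gamma variables with shapes $a_j>1$ and rate 1. Let $A_j=w_jL_j(\hat f)$. By convexity of $L_j$, $EA_j\le E\gamma_j=a_j$.

For $0<\varepsilon<1$, consider the translation of $v$ that multiplies $w_j$ by $1/\varepsilon$. On $\{A_j\le\varepsilon\}$ it raises $\min_f\sum w_iL_i(f)$ by at most 1. It raises the remaining part of $h$ by at least $\log(1/\varepsilon)$, because that part has derivative $b_j\ge1$ in $v_j$. Hence $\Pr(A_j\le\varepsilon)\le e\varepsilon$. Also $\Pr(\gamma_j\le\varepsilon)\le\varepsilon$. By Markov's inequality and a union bound, with probability at least $0.9$,
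$$A_j\approx1,\qquad\gamma_j\approx1\qquad(j\in\mathcal J).\tag{A.9}$$

In the TP-GP model $W$ and $\bar y$ are fixed. By (A.2), one term of
$$A_0=c_0w_0+\tfrac12W\sum_ls_l(1-s_l)\bar y_l^2\tag{A.10}$$
is $\approx1$. As $s_l(1-s_l)\approx\min\{u\lambda_l,1/(u\lambda_l)\}$, this confines $v_0$ to $2n+1$ intervals of length $C\log N$. Thus $e^\ell\lesssim\max e^h$. Since $\kappa(a_0)\ge(2\pi/a_0)^{1/2}$, this case is proved.

In the other two models, let $i\ge1$ be the first index minimizing $L_i$, and put $z_j=y_j-y_i$. Sums now run over $j\ge1$. Since $|z_j|\le2|y_j-f|$,
$$|z_j|^2\le8L_j,\qquad(L_i+|z_j|^2)/9\le L_j\le2L_i+|z_j|^2.\tag{A.11}$$
Define
$$X=\sum w_jz_j,\qquad\bar X=\sum az_j/L_j,\qquad\bar W=\sum a/L_j.$$
Given $f$, the ratio $W/\bar W$ is a weighted average of the $\gamma_j/a$, so $E(\bar W/W)\le a/(a-1)\le3$. Next, $E(|X-\bar X|^2\mid f)=\sum a|z_j|^2/L_j^2\le8\bar W$. Given $w$, the vector $f-\hat f$ is normal with covariance at most $I/W$.

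Use Markov's inequality for the first two facts, and a normal tail bound over all pairs of curves for the third. This gives an event $G$ of probability at least $1/2$ on which (A.9) holds and, for all $j$,
$$\bar W\le CW,\qquad|X-\bar X|^2\le CW,\qquad|z_j^\top(f-\hat f)|\le C|z_j|\sqrt{(\log N)/W}.\tag{A.12}$$

*Step 3: few scales are possible.* On $G$ we have $w_i\approx W\approx1/L_i$ and $w_j|z_j|^2\le8\gamma_j\lesssim1$. Also $\bar y=y_i+X/W$ and $\hat f=Sy_i+\Sigma X$. So $A_i\approx1$ reads
$$Wc_1+W|(I-S)y_i-\Sigma X|^2\approx1.$$
It follows that
$$|X|^2/W\lesssim1,\qquad Wc_1\lesssim1,\qquad W|(I-S)y_i|^2\lesssim1,\tag{A.13}$$
and that one of these three quantities is $\approx1$. If it is the first, some $j$ has $w_j^2|z_j|^2/W\gtrsim1$, which forces $w_j\approx W$ and $W|z_j|^2\approx1$.

Hence one of $W|z_j|^2$, $Wc_1$ and $W(1-s_l)^2y_{il}^2$ is $\approx1$. Now $1-s_l\approx\min\{1,1/(u\lambda_l)\}$. So one of
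$$W,\qquad w_0^2/W\tag{A.14}$$
is $\approx$ a member of a nonrandom list of at most $N^C$ numbers.

In the TP-TP model, substitute $\bar y=y_i+X/W$ in (A.10) and use $|X|^2/W\lesssim1$. Then one of $c_0w_0$, $s_l(1-s_l)$ and $Ws_l(1-s_l)y_{il}^2$ is $\approx1$. So one of
$$w_0,\qquad W/w_0,\qquad W^2/w_0\tag{A.15}$$
is $\approx$ a member of a second such list. In the GP-TP model this is trivial, as $w_0$ is fixed.

Each exponent vector in (A.14) is linearly independent of each in (A.15). Therefore $(\log W,\log w_0,\log L_i)$ lies in one of $N^C$ nonrandom cubes of side $C\log N$. Let $\delta=N^{-C_1}$, where the absolute constant $C_1$ is large enough for the estimates below. Subdividing the cubes gives $G_1\subset G$ of probability at least $N^{-C}$, on which $i$ is constant and these three logarithms vary by at most $\delta$. By (A.11), each $L_j$ varies on $G_1$ by at most an absolute factor.

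*Step 4: few directions matter.* Evaluate $M=\sum az_jz_j^\top/L_j^2$ at one fixed point of $G_1$. By (A.11) and (A.12), $\operatorname{tr}M\le CW$ on $G_1$. Let $\Pi$ project onto its $d$ leading eigenvectors, with $\Pi=I$ if $n\le d$. The absolute constant $d$ is chosen below. Since $|X|\lesssim\sqrt W$, there is $G_2\subset G_1$ of probability at least $N^{-C}$ on which $\Pi X$ varies by at most $\sqrt W$.

Take two points of $G_2$, one marked by primes. Then
$$\hat f-\hat f'=\Sigma(X-X')+\zeta,\qquad\zeta=(\Sigma-\Sigma')X'+(S-S')y_i.\tag{A.16}$$
Corresponding eigenvalues of $\Sigma$ and $\Sigma'$ differ by a factor of at most $e^\delta$, and $|s_l-s_l'|\le C\delta s_l(1-s_l)$. So (A.13) and the choice of $C_1$ give
$$\zeta^\top\Sigma^{-1}\zeta\le C\delta^2\{|X'|^2/W+W|(I-S)y_i|^2\}\le1.$$

Let $T=\sum az_jz_j^\top/(L_jL_j')$, so that $T\preceq CM$. From $L_j=L_i+|z_j|^2/2-z_j^\top(f-y_i)$ we get
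$$\bar X-\bar X'=(L_i'-L_i)\sum\frac{az_j}{L_jL_j'}+T(f-f').$$
The first term has norm at most $C\delta\sqrt{L_i}\,\bar W\le\sqrt W$. By (A.12), both $T(f-\hat f)$ and $T(f'-\hat f')$ have norm at most $C\operatorname{tr}T\sqrt{(\log N)/W}$. Combining these bounds with (A.12) and (A.16) gives
$$X-X'=T\Sigma(X-X')+\eta,\qquad|\eta|\le C\sqrt{W\log N}.$$
Moreover,
$$\|(I-\Pi)T\Sigma\|\le\|(I-\Pi)T(I-\Pi)\|^{1/2}\|T\|^{1/2}/W\le C/\sqrt d,$$
with $C$ free of $d$. Choose $d$ to make this at most $1/2$. Splitting $X-X'$ by $\Pi$ gives
$$|X-X'|\le\sqrt W+\tfrac12|X-X'|+|\eta|,$$
and so $|X-X'|^2\le CW\log N$. By (A.16),
$$\mathrm{KL}(P_{w'}\|P_w)\le\tfrac12(\hat f-\hat f')^\top\Sigma^{-1}(\hat f-\hat f')+Cn\delta^2\le C\log N.$$
Fixing the primed point proves (A.8). ♯
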